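\documentclass[prc,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\mathrm{Re}\,}
\begin{document}

\title{Oscillations in the transition from Tracy-Widom to Weibull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Keep each eigenvalue of the soft edge limit of the Gaussian
$\beta$-ensemble independently with probability $f$. As $f\to0$, the largest
surviving eigenvalue approaches a Weibull law. We determine how good this
approximation is for every fixed $\beta>0$. The total variation error is
asymptotic to a constant times $f$ for $\beta<2$, to $f\log(1/f)/(6\pi^2)$
for $\beta=2$, and to an explicit multiple of $f^{2/\beta}$ for $\beta>2$.
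No shift or rescaling improves the order, and for $\beta\ge2$ no log-concave
law improves the constant. The number of local maxima of the density stays
bounded if and only if $\beta\le1$. For $\beta=1,2,4$ it is asymptotically
$1$, $2/(3f)$ and $\pi^2/(3f^2)$. The proofs also give, for all $\beta>0$,
the amplitude and phase of the leading oscillation of the mean density at
the edge.
\end{abstract}
\maketitle

\section{Introduction}

The largest eigenvalue of a large Gaussian random matrix follows one of the
Tracy-Widom (TW) distributions\cite{TW}. Bohigas, de Carvalho and
Pato\cite{BCP} asked what becomes of this law when only a random fraction
$f$ of the levels is retained. For the Dyson indices $\beta=1,2,4$ they
found a family of distributions that tends to a Weibull law as $f\to0$. They
noticed that the intermediate densities oscillate, and they reached the limit
by averaging the oscillations away. Rigorous tail asymptotics for these
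families were later obtained by Bothner and Buckingham\cite{BB}
(see also \cite{CC}).

For general $\beta$ the edge is described by a diffusion\cite{RRV} or by the
associated partial differential equation\cite{BV}. Recent work in this
setting treats the tails of TW\cite{Tails} and the generating function of
the number of levels\cite{Counts}. Baslingker and Krishnapur\cite{BK} proved
that TW is log-concave for every $\beta$. So is the limiting Weibull law,
and the density therefore has a single maximum at both ends of the transition.

Our purpose is to find how far the Weibull approximation can be pushed. We
show that for $\beta\ge2$ the oscillations are its dominant error, and that
no log-concave law can reduce this error (Theorem~\ref{tv}). We also show
that for $\beta>1$ the number of maxima of the density diverges as the limit
is approached (Theorem~\ref{modes}).

Both results rest on an expansion of the generating function that keeps all
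its harmonics (Theorem~\ref{exp}), and on the exact value of the first
harmonic of the mean density (Theorem~\ref{amp}). The exponents are those
expected from the harmonic fluid picture and from Fisher-Hartwig
asymptotics\cite{Haldane}. For $\beta=1,2,4$ the oscillation of the mean
density can be read from Airy function formulas\cite{For}, and Desrosiers
and Forrester\cite{DF} obtained it for even $\beta$ from a
$\beta$-dimensional integral. To our knowledge it has not been proved for
other $\beta$, and Theorems~\ref{tv} and~\ref{modes} are new even for
$\beta=1,2,4$.

We now fix the notation and collect the facts we start from. Let
$x_0>\dots>x_{N-1}$ have density proportional to
$\prod_{i<j}|x_i-x_j|^\beta\exp(-\beta\sum x_i^2/4)$. Ram\'{\i}rez, Rider and
Vir\'ag\cite{RRV} proved that, as $N\to\infty$, the variables
$N^{1/6}(2\sqrt N-x_k)$ converge jointly to a sequence
$\Lambda_0<\Lambda_1<\cdots$. The number $\cN(\lambda)$ of
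$\Lambda_k\le\lambda$ has the law of the number of explosions to $-\infty$ of
\begin{equation}
dp=(x-p^2)\,dx+dw_x,\qquad p(-\lambda)=+\infty . \label{ric}
\end{equation}
Here $w$ is a Brownian motion with variance $4/\beta$ per unit time, and $p$
restarts from $+\infty$ after each explosion. We write $r_k$ for the density
of $\Lambda_k$ and $\rho=\sum_k r_k$ for the mean density. Throughout,
\begin{equation}
\gamma=\frac2\beta,\qquad \tau=\frac23\lambda^{3/2},\qquad 1-f=e^{-\pi a}.
\end{equation}
The first retained level has survival function and density
\begin{equation}
G(\lambda,a)=\E\, e^{-\pi a\cN(\lambda)},\qquad
p_f(\lambda)=-\partial_\lambda G=\sum_{k\ge0}f(1-f)^k r_k(\lambda).
\label{pf}
\end{equation}
The Weibull law of \cite{BCP} has survival function $e^{-f\tau/\pi}$ on
$\lambda\ge0$. The variable used there is $s=-f^{2/3}\lambda$, with a further
constant factor for $\beta=4$. Such a change of variable affects neither
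total variation distances nor numbers of maxima. The index $\beta$ is always
fixed, and the constants $C,c>0$ may depend on it.

\section{The generating function}

We begin with the regularity of $G$, which comes from the rarity of late
explosions. For large $y$, consider the event
\begin{equation}
|w_t-w_s|\le\tfrac1{10}\left[\sqrt s+s(t-s)\right]
\quad\mbox{for all } t\ge s\ge y. \label{good}
\end{equation}
It fails with probability at most $Ce^{-cy^{3/2}}$. To see this, cut each
$[j,j+1]$ into pieces of length about $j^{-1/2}$, bound the oscillation of
$w$ on each piece, and use
$\PP(\sup_t(w_t-w_0-vt)\ge h)=e^{-\beta vh/2}$ from its endpoint. On the
event (\ref{good}), two facts hold for $s\ge y$.

(i) If $p(s)\ge-\sqrt s/2$, there is no later explosion. Indeed, suppose that
$p$ crosses from the curve $-\sqrt x/2$ to the curve $-3\sqrt x/4$ during
$[s',t]$, staying between them. Its drift is then at least $7s'/16$, while it
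falls by at least $\sqrt{s'}/4$. This contradicts (\ref{good}).

(ii) If $p(s)\le-2\sqrt s$, there is an explosion before $s+1$. Indeed,
$q(t)=p(t)-(w_t-w_s)+[\sqrt s+s(t-s)]/10$ is at least $p(t)$, starts at or
below $-1.9\sqrt s$, and satisfies $q'\le1.2s-q^2\le-q^2/2$.

On (\ref{good}), a process started from $+\infty$ at or after time $y$ thus
never explodes. One started earlier can explode after time $2y$ only if
$-2\sqrt x<p(x)<-\sqrt x/2$ throughout $[y,2y-1]$. To bound the probability
of this, write the increments of $w$ on $[y,y+1]$ as a bridge plus
$\xi(x-y)$, and condition on everything but the Gaussian variable $\xi$. If
two values $\xi_1<\xi_2$ keep the solution in the strip, the difference
$\Delta$ of the two solutions obeys
$\Delta'\ge(\xi_2-\xi_1)1_{[y,y+1]}+\sqrt y\,\Delta$. Hence
$\xi_2-\xi_1\le2\sqrt{2y}\,e^{-(y-2)\sqrt y}$, and
\begin{equation}
\PP(\mbox{an explosion after time }2y)\le Ce^{-cy^{3/2}}. \label{late}
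\end{equation}

The number of explosions has all exponential moments, uniformly over starting
points and over starting times bounded below. Before time $y$ this holds
because the angle $\mathrm{arccot}\,p$ is a diffusion with bounded
coefficients. After time $y$, by (i) and the strong Markov property, each
explosion is followed by another with probability at most $Ce^{-cy^{3/2}}$,
which is as small as we wish.

Let $\cN_L$ count the explosions during the first $L$ units of time. Then
$G-1=\sum_{L\ge0}\E D_L(\lambda)$, where
$D_L=e^{-\pi a\cN_{L+1}}-e^{-\pi a\cN_L}$. If time is measured from the
start, changing $\lambda$ only adds a constant drift to $w$. The
Cameron-Martin formula gives
\[
\E D_L(\lambda_0+\delta)=\E\left[D_L(\lambda_0)
\exp\left(-\tfrac\beta4\delta\, w_{L+1}-\tfrac\beta8\delta^2(L+1)\right)\right].
\]
The right side is entire in $(\delta,a)$. For $\lambda_0\le0$ and bounded
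$a$, H\"older's inequality and (\ref{late}) bound it by
$C\exp[-c(L+|\lambda_0|)^{3/2}+C|\delta|^2(L+1)]$. Summing over $L$ and using
Cauchy's estimates, we obtain the following.

\begin{lemma}\label{entire}
$G$ is entire in $(\lambda,a)$. The mean density
$\rho=-\pi^{-1}\partial_a\partial_\lambda G|_{a=0}$ is entire, it and all its
derivatives are integrable on $(-\infty,0]$, and $p_f/f\to\rho$ locally
uniformly in the complex plane as $f\to0$.
\end{lemma}

We turn to large positive $\lambda$. For $0\le\theta<\pi$, let
$F(\tau,\theta)$ be defined like $G$, but with (\ref{ric}) started from
$\sqrt\lambda\cot\theta$. Extend it by
$F(\tau,\theta+\pi)=e^{-\pi a}F(\tau,\theta)$. Then $G=F(\tau,0)$. The angle
defined by $p=\sqrt{-x}\cot\theta$ is a diffusion on the line with smooth
coefficients, and it passes a multiple of $\pi$ exactly at each explosion. Its
backward equation, which is the equation of \cite{BV} in these coordinates, is
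\begin{equation}
\partial_\tau F=\partial_\theta F+\frac1\tau\cA F,\qquad
\cA=\frac{2\gamma}3(\sin^2\theta\,\partial_\theta)^2
-\frac{\sin2\theta}6\,\partial_\theta . \label{pde}
\end{equation}
By the Markov property, $F$ solves it in the sense of distributions. The field
$\sin^2\theta\,\partial_\theta$ vanishes only on $\pi\mathbb Z$, and there its
second bracket with the drift does not. By H\"ormander's theorem\cite{Hor},
$F$ is smooth for $\tau>0$, with bounds locally uniform in $a$.

Write $\cA=\alpha\partial_\theta^2+\eta\partial_\theta$. The coefficient
$\alpha=\frac{2\gamma}3\sin^4\theta$ has mean $\gamma/4$, and $\eta$ is real
with mean zero. Put
$\cA_\nu=\alpha(\partial_\theta+\nu)^2+\eta(\partial_\theta+\nu)$. A series
$e^{\nu(\tau+\theta)}\tau^{\gamma\nu^2/4}\sum_ju_j(\theta,\nu)\tau^{-j}$ with
$u_0=1$ solves (\ref{pde}) formally when
\[
u_{j+1}'=(\gamma\nu^2/4-j-\cA_\nu)u_j .
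\]
The right side has mean zero for $j=0$. For $j\ge1$, adding a constant $c$ to
$u_j$ changes that mean by $-jc$, so exactly one choice makes it vanish. The
$u_j$ so determined are $\pi$-periodic trigonometric polynomials. They are
polynomials in $\nu$, and for $j\ge1$ they vanish at $\nu=0$.

The function $u=e^{a(\tau+\theta)}F$ is $\pi$-periodic and solves
$\partial_\tau u=u'+\tau^{-1}\cA_{-a}u$. With $\nu_n=2in-a$ and
$\mu_n=\gamma\nu_n^2/4$, the functions
\[
\Psi_n=e^{2in(\tau+\theta)}\tau^{\mu_n}\sum_{j=0}^Ju_j(\theta,\nu_n)\tau^{-j}
\]
solve the same equation up to $O(\tau^{\re\mu_n-J-1})$. To show that they
describe $u$, we need two estimates for a smooth periodic solution of
\[
\partial_\tau R=R'+\tau^{-1}\cA_{-a}R+S .
\]
Norms are in $L^2(0,\pi)$, and $\hat R_n$ is the coefficient of
$e^{2in\theta}$.

The first estimate says that finitely many coefficients control $R$. Given
$K$, let $W=1+K\chi(\theta)/\tau$ with $\chi'=3/8-\sin^4\theta$. For large
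$\tau$, integration by parts gives
\[
2\re\int W\bar R\,\cA_{-a}R\le-\frac12\int\alpha|R'|^2+C\|R\|^2 ,
\]
with $C$ independent of $K$. (The only complex first order term is
$-2a\alpha R'$, and it is absorbed by $\int\alpha|R'|^2$.) Parseval's identity
applied to $R\sin^2\theta$ shows that, for a large enough $n_K$,
\[
\frac12\int\alpha|R'|^2\ge K\int\sin^4\theta\,|R|^2-C\|R\|^2
-C_K\sum_{|n|\le n_K}|\hat R_n|^2 .
\]
In the derivative of $\mathcal E=\int W|R|^2$, the transport term contributes
$-\int W'|R|^2$, which replaces $\sin^4\theta$ by its mean $3/8$. For large
$K$ and $\tau\ge\tau_K$ we therefore have
\begin{equation}
\frac{d\mathcal E}{d\tau}\le-\frac K{4\tau}\mathcal E
+\frac{C_K}\tau\sum_{|n|\le n_K}|\hat R_n|^2+C\tau\|S\|^2. \label{energy}
\end{equation}

The second estimate follows one coefficient. The transpose of $\cA_{-a}$ maps
$e^{-2in\theta}$ to $e^{-2in\theta}k(\theta)$, where $k$ has mean $\mu_n$.
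Choose a periodic $v$ with $v'=k-\mu_n$, and set
$y_n=\pi^{-1}\int Re^{-2in\theta}(1+v/\tau)\,d\theta$. Then
\begin{equation}
y_n=\hat R_n+O\left(\frac{\|R\|}\tau\right),\qquad
\frac{dy_n}{d\tau}=\left(2in+\frac{\mu_n}\tau\right)y_n
+O\left(\frac{\|R\|}{\tau^2}+\|S\|\right). \label{mode}
\end{equation}

Suppose now that $\|R\|=O(\tau^{-\sigma})$ and $\|S\|=O(\tau^{-\sigma-2})$,
and that no $-\re\mu_n$ equals $\sigma$ or $\sigma+1$. Integrating
(\ref{mode}) gives
\[
\hat R_n=C_ne^{2in\tau}\tau^{\mu_n}+O(\tau^{-\sigma-1}),
\]
where the first term is present only for the finitely many $n$ with
$\sigma<-\re\mu_n<\sigma+1$. Subtract from $R$ the corresponding terms
$C_n\Psi_n$, with $J$ large. Each Fourier coefficient of the difference is
$O(\tau^{-\sigma-1})$. By (\ref{energy}) with $K$ large, so is its norm.

This step gains one power of $\tau$. To start the iteration, apply the same
integration by parts with $W=1$ to the equation for $u$ and to its
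$\theta$-derivatives. This gives $\|u\|_{H^k}=O(\tau^{A_k})$ for some $A_k$.
For a given $a_*\ge0$, take $\sigma\le-A_0$ such that $\sigma+\mathbb Z$
avoids all the numbers $-\re\mu_n(a_*)$. Any finite number of steps can then
be made uniformly for complex $a$ near $a_*$, and the $C_n$ are analytic in
$a$, being uniform limits. The remainder has as high a power of decay as we
wish in $L^2$, while its growth exponent in $H^{2k}$ does not depend on the
number of steps. The inequality $\|R\|_{H^k}^2\le\|R\|\,\|R\|_{H^{2k}}$
transfers the decay to $\theta$-derivatives, and the equation transfers it to
$\tau$-derivatives. Setting $\theta=0$, we have proved the expansion.

\begin{theorem}\label{exp}
Let $\beta>0$, $a_*\ge0$ and $M\in\mathbb N$. There are an integer $J$ and
functions $C_n$, analytic near $a_*$, such that
\[
e^{a\tau}G(\lambda,a)=\sum_{|n|\le J}C_n(a)\,e^{2in\tau}\tau^{\mu_n}
\sum_{j=0}^Ju_j(0,\nu_n)\tau^{-j}+O(\tau^{-M}),
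\]
uniformly for $\tau\ge1$ and $a$ in a complex neighborhood of $a_*$. The first
$M$ derivatives of the remainder with respect to $\tau$ are also
$O(\tau^{-M})$.
\end{theorem}

We shall use the case $a_*=0$. Since $G(\lambda,0)=1$, we have $C_0(0)=1$,
and the other $C_n$ and the remainder vanish at $a=0$. By the Schwarz lemma we
may differentiate in $\lambda$ and divide by $a$. With
$\vartheta=2\tau-\gamma a\log\tau$, this gives
\begin{equation}
p_f=a\sqrt\lambda\,e^{-a\tau}\tau^{\gamma a^2/4}B(\tau,a),\qquad
B=\sum_{|n|\le J}b_n(\tau,a)\,\tau^{-\gamma n^2}e^{in\vartheta}+O(\tau^{-M}),
\label{B}
\end{equation}
again with derivatives. The $b_n$ are polynomials in $1/\tau$ with
coefficients analytic in $a$, and $b_{-n}=\bar b_n$ for real $a$. For some
constant $b$,
\begin{equation}
b_0=C_0(a)+O(|a|\tau^{-1}+\tau^{-2}),\qquad b_1=b+O(|a|+\tau^{-1}).
\label{b01}
\end{equation}
In particular, $\rho=\sqrt\lambda\,B(\tau,0)/\pi$.

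\section{Amplitude of the oscillations}

The argument so far does not exclude $b=0$. We compute $b$ from the Laplace
transform $\cL(z)=\int e^{-z\lambda}\rho(\lambda)\,d\lambda$. Let $e$ be a
standard Brownian excursion of duration one and $l$ its occupation density,
and put
\[
X=\int_0^1e(u)\,du,\qquad Y=\frac12\int_0^\infty l(y)^2dy .
\]
Gorin and Shkolnikov\cite{GS} proved that, for $z>0$,
\begin{equation}
\cL(z)=\frac{1}{2\sqrt\pi\,z^{3/2}}\,
\E\exp\left[\sqrt2\,z^{3/2}(\gamma Y-X)\right]. \label{GS}
\end{equation}
The constant $b$ governs $\cL$ on the imaginary axis. We shall instead
evaluate the continuation of (\ref{GS}) on the ray $\arg z=2\pi/3$, where
$z^{3/2}$ is real again, and then compare the two rays.

The first ingredient is the identity in law
\begin{equation}
(X,Y)\overset{d}{=}(Y,X), \label{sym}
\end{equation}
an edge counterpart of the duality $\beta\leftrightarrow4/\beta$ of
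moments\cite{DE}. We derive it from the theorem of Garsia and
Haglund\cite{GH}, by which the $q,t$-Catalan polynomial
\[
\sum_{k_1+k_2+\dots=n}t^{\sum_i(i-1)k_i}\,q^{\sum_i\binom{k_i}2}
\prod_i\binom{k_i+k_{i+1}-1}{k_{i+1}}_{\!q}
\]
is symmetric in $q$ and $t$. The sum is over compositions of $n$ into positive
parts. Normalized to one at $q=t=1$, this polynomial is the generating function
$\E\, t^{T_n}q^{Q_n}$ of an exchangeable pair.

At $q=1$ the product counts plane trees with $k_i$ vertices at height $i$, so
$(k_i)$ is the profile of a uniform plane tree with $n$ edges. The height of
this tree divided by $\sqrt n$ is tight, and $k_{\lfloor y\sqrt n\rfloor}/\sqrt n$
converges in law, locally uniformly, to $l(y/\sqrt2)/\sqrt2$\cite{DG}. Each
normalized $q$-binomial coefficient generates a variable that is symmetric on
$[0,(k_i-1)k_{i+1}]$. Given the profile, $Q_n$ therefore has mean
$\frac12\sum k_i(k_i+k_{i+1})+O(n)$. Its conditional variance is at most
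$n\max k_i^3$, which is $o(n^3)$ in probability. Hence
$n^{-3/2}(T_n,Q_n)\to\sqrt2\,(X,Y)$ in law, and (\ref{sym}) follows.

The second ingredient is the behavior of $\E e^{t(Y-\gamma X)}$ as
$t\to+\infty$. We use the representation employed by Hariya\cite{Har}. By
Jeulin's theorem\cite{Jeu}, $(X,Y)$ has the law of
$(\frac12\int_0^1(1-u)\,du/e(u),\int_0^1e(u)\,du)$, and we identify the two
pairs. The excursion solves $de=d\omega+[1/e-e/(1-u)]\,du$ with $\omega$ a
standard Brownian motion. Integrating against $1-u$ gives
$2(Y-X)=\int_0^1(1-u)\,d\omega$. The weight $e^{t(Y-X)-t^2/24}$ is thus a
Girsanov density, which adds the drift $t(1-u)/2$. Denote the new expectation
by $\tilde\E$, and put
\[
L=\frac{t^2}4,\qquad \sigma=\frac{Lu}{1-u},\qquad
m=Lu=\frac{\sigma}{1+\sigma/L},\qquad Z_\sigma=\frac{t\,e(u)}{2(1-u)} .
\]
With a new standard Brownian motion $\tilde\omega$, we obtain
\begin{equation}
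\E e^{t(Y-\gamma X)}=e^{t^2/24}\,\tilde\E e^{(1-\gamma)I},\qquad
I=\int_0^\infty\frac{dm(\sigma)}{Z_\sigma},\qquad
dZ=d\tilde\omega+\frac{d\sigma}Z+dm . \label{gir}
\end{equation}

Let $Z^0$ and $Z^\infty$ solve the same equation from zero, with the same
noise and with $m$ replaced by $0$ and by $\sigma$. Then $Z^0$ is a
three-dimensional Bessel process, and comparison gives
\[
\max(Z^0,\tilde\omega+m)\le Z\le Z^0+m,\qquad 0\le Z^\infty-Z\le\sigma-m .
\]
Almost surely there is a $K$ with $|\tilde\omega|,Z^0\le K\sigma^{3/5}$ and
$Z^0\ge\sigma^{2/5}/K$ for $\sigma\ge1$. Also $dm/m^2=d\sigma/\sigma^2$. For
large $T$ and $L$, the integral of $|1/Z-1/m|\,dm$ is therefore
$O(KT^{-2/5})$ over $T\le\sigma\le L^{3/2}$, where $Z\ge m/2$. Over
$\sigma\ge L^{3/2}$ it is $O(KL^{-1/10})$. Dominated convergence applies on
$[0,T]$. Hence, almost surely as $L\to\infty$,
\[
2Le^{-I}\to U=\lim_{T\to\infty}2T\exp\left(-\int_0^T\frac{d\sigma}{Z^\infty}\right).
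\]

Moments converge too. From $1/Z\ge1/m-Z^0/m^2$ on $[1,L]$ we get
$I\ge\log(L/2)-V$, where $V=\int_1^\infty Z^0\sigma^{-2}d\sigma$ has Gaussian
tails. So all positive moments of $Le^{-I}$ are bounded. The density of the
excursion area is asymptotic to a constant times $x^2e^{-6x^2}$\cite{JL}, so
$\E e^{tY}=O(t^2e^{t^2/24})$. By (\ref{gir}) with $\gamma=0$, the moment of
order $-1$ is bounded as well. Thus $(2Le^{-I})^{\gamma-1}$ is uniformly
integrable for each $\gamma>0$.

To identify $U$, let $P_n(x)=\sum_j\binom nj(2x)^j/(j+1)!$. It satisfies
$\frac12P_n''+(1+1/x)P_n'=nP_n/x$, so
$P_n(Z^\infty_T)\exp(-n\int_0^Td\sigma/Z^\infty)$ is a local martingale. Its
supremum is integrable, because $Z^\infty_T\le T+Z^0_T$ and
$\int_0^Td\sigma/Z^\infty\ge\log T-V$ for $T\ge1$. Letting $T\to\infty$ gives
$\tilde\E U^n=(n+1)!$. Hence $U$ has density $xe^{-x}$, and
\begin{equation}
\E e^{t(Y-\gamma X)}\sim\Gamma(1+\gamma)
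\left(\frac{t^2}2\right)^{1-\gamma}e^{t^2/24},\qquad t\to+\infty. \label{lap}
\end{equation}
This corresponds to the right tail formula of \cite{BN} for the index
$4/\beta$.

We can now compare the two rays. Since $X$ and $Y$ have Gaussian tails,
(\ref{GS}) continues $\cL$ analytically around the origin, and
\[
g(\zeta)=2\sqrt\pi\,\zeta^{3\gamma-3/2}e^{-\zeta^3/12}\cL(e^{2\pi i/3}\zeta)
\]
is $O(e^{C|\zeta|^3})$ in the region $|\zeta|\ge1$, $-\pi/6\le\arg\zeta\le0$.
By (\ref{sym}) and (\ref{lap}) with $t=\sqrt2\,\zeta^{3/2}$, it tends to
$-\Gamma(1+\gamma)$ along the positive axis.

The other side of the region corresponds to $z=i\xi$ with $\xi\to+\infty$,
where $\cL$ is the limit of its values on $\re z>0$. By Lemma~\ref{entire} and
(\ref{B}), $\rho$ is a finite combination of terms $\lambda^qe^{2in\tau}$,
smoothly cut off to $\lambda\ge1$, plus a function with $M$ integrable
derivatives. The latter contributes $O(\xi^{-M})$ to $\cL(i\xi)$. In the other
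terms the phase has derivative $2n\sqrt\lambda-\xi$. Repeated integration by
parts gives decay faster than any power if $n\le0$. If $n\ge1$ it does so
outside a fixed relative neighborhood of $\lambda=\xi^2/(4n^2)$, and this
stationary point contributes a term of order $\xi^{2q+1/2}$. The largest $q$
with $n\ge1$ is $1/2-\gamma$, and it occurs only for $n=1$. The stationary
phase formula gives
\[
\cL(i\xi)=\frac{12^\gamma\,b\,e^{i\pi/4}+o(1)}{2\sqrt\pi}\,
\xi^{3/2-3\gamma}e^{-i\xi^3/12}.
\]
So $g$ tends to $12^\gamma b\,e^{i\pi(1-\gamma)/2}$ along $\arg\zeta=-\pi/6$.

The opening $\pi/6$ is less than $\pi/3$, so $g$ is bounded by the
Phragm\'en-Lindel\"of principle. By Lindel\"of's theorem its limits along the
two sides are then equal\cite{Tit}. This determines $b$.

\begin{theorem}\label{amp}
For every $\beta>0$ we have $b=-\frac12Ae^{-i\varphi}$, where
\[
A=2\,\Gamma(1+\gamma)\,12^{-\gamma},\qquad \varphi=\frac\pi2(1-\gamma).
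\]
Consequently, as $\lambda\to\infty$,
\[
\rho(\lambda)=\frac{\sqrt\lambda}\pi\left[b_0(\tau,0)
-\frac{2\,\Gamma(1+2/\beta)}{(8\lambda^{3/2})^{2/\beta}}
\cos\left(\frac43\lambda^{3/2}-\frac\pi2+\frac\pi\beta\right)
+o(\lambda^{-3/\beta})\right],
\]
where $b_0(\tau,0)=1+O(\tau^{-2})$ is a polynomial in $1/\tau$.
\end{theorem}

As a check, the oscillating term of $\rho$ is $-\cos(2\tau)/(4\pi\lambda)$ for
$\beta=2$ and $\sin(2\tau)/(16\pi\lambda^{5/2})$ for $\beta=1$. Both agree
with the Airy function formulas.

\section{Distance to Weibull}

Let $d_f$ be the total variation distance between the law of the first
retained level and the Weibull law, that is, half the $L^1$ distance of their
densities. By (\ref{pf}), $p_f/f$ increases to $\rho$ as $f\to0$. A fixed
half-line $\lambda\le\lambda_0$ therefore contributes to $d_f$ the amount
\begin{equation}
\frac f2\int_{-\infty}^{\lambda_0}
\left|\rho(\lambda)-\frac{\sqrt{\lambda_+}}\pi\right|d\lambda+o(f).
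\label{near}
\end{equation}

For the rest we use (\ref{B}), and we need $C_0$ to first order.
Theorem~\ref{exp} gives $\E\cN(\lambda)=\tau/\pi-C_0'(0)/\pi+o(1)$. Comparing
with (\ref{GS}) as $z\to0$, where $\E X=\E Y=\sqrt{\pi/8}$, we find
$C_0(a)=1-(\gamma-1)f/4+O(f^2)$. Put $y=f\tau/\pi$ and recall that
$\pi a=f+f^2/2+O(f^3)$. Up to an error of norm $O(f^2\log(1/f))$ in
$L^1([1,\infty),d\tau)$,
\begin{equation}
aC_0(a)e^{-a\tau}\tau^{\gamma a^2/4}
=\frac f\pi e^{-y}\left[1+\frac f4(3-\gamma-2y)\right]. \label{smooth}
\end{equation}
The leading term is the Weibull density with respect to $d\tau$.

If $\gamma>1$, we use $B-C_0=O(a\tau^{-1}+\tau^{-2}+\tau^{-\gamma})$. On
$\tau\ge T$ this contributes at most $Cf(T^{-1}+T^{1-\gamma})+o(f)$. Letting
$f\to0$ and then $T\to\infty$, we see that $d_f/f$ tends to
\begin{equation}
c_\beta=\frac12\int_{-\infty}^\infty
\left|\rho(\lambda)-\frac{\sqrt{\lambda_+}}\pi\right|d\lambda
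+\frac18\int_0^\infty|3-\gamma-2y|\,e^{-y}dy , \label{cb}
\end{equation}
which is finite and positive.

If $\gamma\le1$, the terms of order $f$ are negligible. By Theorem~\ref{amp},
\begin{equation}
B-C_0=-A\tau^{-\gamma}\left[\cos(2\tau-\varphi)
+O\left(a\log(2\tau)+\tau^{-1}+\tau^{-3\gamma}\right)\right]. \label{osc}
\end{equation}
The mean of $|\cos|$ is $2/\pi$, so
$d_f\sim(Aa/\pi)\int_1^\infty e^{-a\tau}\tau^{-\gamma}d\tau$. The integral is
asymptotic to $\log(1/a)$ for $\gamma=1$ and to
$\Gamma(1-\gamma)a^{\gamma-1}$ for $\gamma<1$.

One may hope to do better with another approximation. Take first $\beta<2$.
Suppose that, along a sequence $f\to0$, laws with survival functions
$\exp[-\frac23\kappa(\lambda-\delta)_+^{3/2}]$ are at distance $o(f)$ from
$p_f$. Convergence of types gives $\kappa\sim f/\pi$ and
$\delta=o(f^{-2/3})$. Dividing the densities by $f$, we find that
$\sqrt{(\lambda-\delta)_+}/\pi\to\rho$ locally in $L^1$. This is impossible,
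because $\rho$ is entire and not identically zero.

Take next $\beta\ge2$, and let $g$ be any log-concave probability density at
distance at most $d_f$ from $p_f$. Fix a large $K$, and let $\mathcal I$ be the
range of $\lambda$ where $Kd_f/f\le\tau\le K/f$. For small $f$ and
$\lambda\in\mathcal I$, the $p_f$-masses of $[\lambda/4,\lambda/2]$,
$[4\lambda,8\lambda]$ and $[\lambda/4,8\lambda]$ exceed $2d_f$. They are
comparable to $f\lambda^{3/2}$, with constants depending on $K$, and hence so
are the $g$-masses.

It follows that the log-concave function
$\tilde g(v)=g(\lambda v)/(f\sqrt\lambda)$ is at least some $c>0$ on
$[1/2,4]$. It is also bounded above there, since a value $H$ would force
$\tilde g\ge\sqrt{cH}$ on an interval of length one. By concavity of
$\log\tilde g$, the derivative $\tilde g'$ and its total variation are bounded
on $[1,2]$. Thus on $[\lambda,2\lambda]$ we have $g=O(f\lambda^{1/2})$, while
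$g'$ and its variation are $O(f\lambda^{-1/2})$.

Now test against $\psi=\mathrm{sgn}\cos(2\tau-\varphi)$. As a function of
$\lambda$, it has successive primitives that are $O(\lambda^{-1/2})$ and
$O(\lambda^{-1})$. Two integrations by parts, with the last integral summed
over dyadic ranges, give $\int_{\mathcal I}\psi g\,d\lambda=O_K(f)=o(d_f)$. On
the other hand, (\ref{smooth}) and (\ref{osc}) give
\[
\int_{\mathcal I}\psi\,p_f\,d\lambda=-2d_f\,[1-\epsilon_K+o(1)],
\]
where $\epsilon_K\to0$ as $K\to\infty$. The distance from $g$ to $p_f$ is
therefore at least $(1-o(1))d_f$. We collect these results.

\begin{theorem}\label{tv}
For fixed $\beta>0$, as $f\to0$,
\[
d_f\sim\left\{
\begin{array}{ll}
c_\beta\,f, & \beta<2,\\[2mm]
\dfrac{1}{6\pi^2}\,f\log\dfrac1f, & \beta=2,\\[4mm]
\dfrac{4}{\beta\sin(2\pi/\beta)}\left(\dfrac f{12\pi}\right)^{2/\beta}, & \beta>2,
\end{array}\right.
\]
with $c_\beta$ given by (\ref{cb}). For $\beta<2$ and small $f$, every shifted
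and rescaled version of the Weibull law is at distance at least $cf$ from
$p_f$. For $\beta\ge2$, the infimum of the distances from $p_f$ to all
log-concave densities is asymptotic to $d_f$.
\end{theorem}

\section{Number of maxima}

Let $\mathcal M_f$ be the number of local maxima of $p_f$ on the real line. We
first show that only boundedly many of them lie in a fixed half-line
$\lambda\le\lambda_0$.

Each $r_k$ is log-concave\cite{BK}, since the density of the ordered
eigenvalues is log-concave and this property passes to marginals and weak
limits. The exponential moments of $\cN(0)$ give
$\PP(\Lambda_k\le0)\le Ce^{-k}$. For a fixed $a>0$, Theorem~\ref{exp} gives
$\PP(\Lambda_k>k)\le e^{\pi ak}G(k,a)\to0$. If $r_k$ were nonincreasing on
$[-1,\infty)$, we would have
$\PP(\Lambda_k\le k)\le(k+1)\PP(\Lambda_k\le0)$, which is false for large $k$.
So all the $r_k$ are nondecreasing on a common half-line
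$(-\infty,-\lambda_1]$. The nonconstant analytic function $p_f$ has no local
maximum in its interior. On $[-\lambda_1,\lambda_0]$, the number of zeros of
$p_f'$ is bounded as $f\to0$, by Lemma~\ref{entire} and Hurwitz's theorem.

For large $\tau$, let $h=d\log p_f/d\tau$. By (\ref{B}), (\ref{b01}) and
Theorem~\ref{amp},
\begin{equation}
h=h_0+2A\tau^{-\gamma}\sin(\vartheta-\varphi)+o(\tau^{-\gamma}+\tau^{-2}),
\qquad h_0=\frac{1/3+\gamma a^2/4}\tau-a . \label{h}
\end{equation}
The error refers to $\tau\to\infty$ and $a\to0$, with no relation between
them, and its first two derivatives obey the same bound. Maxima of $p_f$ are
the points where $h$ changes sign downwards.

If $\gamma\ge2$, then
$\tau^2h'=-1/3+4A\tau^{2-\gamma}\cos(\vartheta-\varphi)+o(1)$. This is
negative for large $\tau$ and small $a$, even at $\gamma=2$, where $4A=1/9$.
For a large fixed $\tau_0$ and small $f$, the function $h$ thus decreases on
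$[\tau_0,\infty)$ from a positive value to $-a$. There is exactly one maximum
in that range.

If $\gamma<2$, then $h'=4A\tau^{-\gamma}[\cos(\vartheta-\varphi)+o(1)]$ and
$h''=-8A\tau^{-\gamma}[\sin(\vartheta-\varphi)+o(1)]$. So $h$ has one
decreasing stretch per period, and a period has length $\pi+O(a)$ in $\tau$.
Given $\epsilon>0$, take $\tau_0$ large and define
\[
S_\kappa=\{\tau\ge\tau_0:\ |h_0(\tau)|\le2A\kappa\tau^{-\gamma}\},
\]
a union of boundedly many intervals. For small $f$, (\ref{h}) shows that each
decreasing stretch inside $S_{1-\epsilon}$ contains one maximum. No stretch
contains more than one, and beyond $\tau_0$ there is none outside
$S_{1+\epsilon}$. As $a\to0$, the length of $S_\kappa$ is asymptotic to
\[
\left(\frac{2A\kappa}a\right)^{1/\gamma}\ \ (\gamma<1),\qquad
\frac{\kappa+\min(\kappa,1)}{3a}\ \ (\gamma=1),\qquad
12A\kappa\,(3a)^{\gamma-2}\ \ (1<\gamma<2).
\]
In the last case $S_\kappa$ is a window around $\tau=1/(3a)$. Dividing by
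$\pi$ and letting $\epsilon\to0$ gives the asymptotic number of maxima.

Finally, for $\beta=1$ the bounded range contributes no maximum at all. Put
$v(\lambda)=\mathrm{Ai}(-\lambda)$ and $V(\lambda)=\int_\lambda^\infty v$.
Then $\rho=v'^2+\lambda v^2+vV/2$\cite{For}, so
\[
2\rho'=v^2+v'V,\qquad 2\rho''=v\,(v'-\lambda V).
\]
We have $\rho'>0$ for $\lambda\le0$, where $v'$ and $V$ are positive, and for
large $\lambda$, by (\ref{B}). At a critical point $\lambda>0$ of $\rho'$ there
are two possibilities. If $v'=\lambda V$, then $2\rho'=v^2+v'^2/\lambda>0$. If
$v=0$, then $2\rho'=v'V>0$, because successive arches of $v$ have decreasing
areas by Sturm comparison. Hence $\rho'>0$ everywhere, and $p_f'>0$ on any
fixed compact interval once $f$ is small. Altogether we have proved the
following.

\begin{theorem}\label{modes}
For fixed $\beta>0$, as $f\to0$,
\[
\mathcal M_f\sim\left\{
\begin{array}{ll}
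\dfrac{\Gamma(1+2/\beta)}{6\pi}\left(\dfrac{4\pi}f\right)^{2-2/\beta},
& 1<\beta\le2,\\[4mm]
\dfrac1{12\pi}\left(\dfrac{4\pi\,\Gamma(1+2/\beta)}f\right)^{\beta/2},
& \beta>2,
\end{array}\right.
\]
while $\mathcal M_f$ stays bounded for $\beta\le1$. For $\beta=1$ we have
$\mathcal M_f=1$ for all sufficiently small $f$.
\end{theorem}

For $\beta>2$ most of these maxima lie far in the tail, where $f\tau\gg1$.

\section{Conclusion}

The Weibull limit is the same for every $\beta$, but the approach to it has two
thresholds. Above $\beta=1$ the number of maxima of the density diverges as
$f\to0$. From $\beta=2$ on, the oscillations also set the total variation
error, and the Weibull law is asymptotically the best log-concave
approximation. For the orthogonal, unitary and symplectic ensembles the errors
are asymptotic to $c_1f$, $f\log(1/f)/(6\pi^2)$ and $\sqrt{f/(12\pi)}$, and
the numbers of maxima to $1$, $2/(3f)$ and $\pi^2/(3f^2)$. For $\beta<1$ we
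have shown only that the number of maxima is bounded. That it equals one for
small $f$ would follow from $\rho'>0$, which we have not proved in that range.

\end{document}
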